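# Fractional Langevin Motion of a Random Matrix Hard Edge at Constant Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dyson's Brownian motion for the Laguerre ensemble, started in equilibrium, with the wall replaced by a constant force on the lowest level. For every $\beta>0$ and times $1\ll\tau\ll N^3$, the rescaled hard edge converges to a fractional Brownian motion of Hurst index $1/3$. In a weak confining potential with Lipschitz force, it converges to the solution of a nonlinear fractional Langevin equation of order $2/3$. For $\tau$ of order $N^3$ the memory kernel is determined by the Bessel quotient $J_\nu(\nu)/J_\nu'(\nu)$. As an application we treat the unconfined real and complex matrix models. There the mean squared overlap of the lowest eigenvector with its initial value decays as $\tau^{-1/3}$ for $1\ll\tau\ll N^3$, with an explicit constant.

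## 1 Introduction.

The eigenvalues of a Laguerre random matrix are distributed like $N$ charges on a half-line at inverse temperature $\beta$. They repel logarithmically and are pulled towards the origin by a uniform field. Near the origin their density behaves as $D/\sqrt x$; this is the hard edge. Eriksen and Chen [1] let such a gas evolve by Dyson's Brownian motion [2]. They linearized the hydrodynamic equation, imposed zero flux at the origin, and found modes built from Airy functions and a conductance correlation decaying as $\tau^{-2/3}$. In their work, as in the construction of the infinite system by Honda and Osada [3], the position of the edge is fixed.

A gas can also be held at constant pressure. If the wall is removed and the lowest level is pushed with a constant force, the singularity of the density survives, but its position becomes a dynamical variable. We ask how the edge then moves, and how it responds to an additional force.

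We know of no earlier treatment of this question. The closest results concern other tagged particles. In the bulk of Dyson's model with $\beta=2$, Spohn [4] found a mean square displacement of order $\ln\tau$, and Osada and Suzuki [5] proved the Gaussian limit. Independent Brownian particles of which the lowest is pushed form the Atlas model [6]. There Dembo and Tsai [7] proved convergence of the lowest particle to a fractional Brownian motion of index $1/4$. Fractional Langevin equations have been derived for harmonic heat baths [8] and, by a harmonic approximation, for single-file systems [9]. Their overdamped form is studied in [10].

Our levels $x_1\le\dots\le x_N$ lie on the whole real line. They have the energy

$$W(x)=-\sum_{j<k}\ln(x_k-x_j)+\frac1{2N}\sum_j x_j-\frac12x_1+U(x_1/K)\tag{1}$$

and obey the Langevin equation

$$dx_j=-\partial_jW\,d\tau+\sqrt{2/\beta}\,dB_j,\tag{2}$$

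with independent standard Brownian motions $B_j$. The force $1/2$ on the lowest level balances the total pull of the field. Its value is a choice of units, since the change $x\to Lx$, $\tau\to L^2\tau$ turns it into $1/(2L)$. The last term of (1) is a weak potential acting on the edge over a large length $K$. We consider two cases.

* **Free edge:** $U=0$ and $x_1(0)=0$.
* **Confined edge:** $U$ is a fixed function with $U'$ globally Lipschitz and $e^{-\beta U}$ integrable, and $x_1(0)/K$ has density proportional to $e^{-\beta U}$.

In both cases the distances $y_j=x_j-x_1$ are initially independent of $x_1$, with density proportional to

$$\prod_{j\ge2}y_j^{\beta}e^{-\beta y_j/2N}\prod_{2\le j<k}(y_k-y_j)^\beta .\tag{3}$$

This is a Laguerre ensemble with $D=1/\pi$. For the free edge the field disappears in a uniformly moving frame, leaving the Atlas model with logarithmic repulsion.

For every $\beta>0$, Eq. (2) has a unique strong ordered solution, with integrable drift and no boundary term [11]. As a gradient diffusion it is reversible for $e^{-\beta W}dx$. Hence (3) holds at all times, and the law of the path on $[0,\tau]$ is invariant under time reversal (up to a translation, for the free edge).

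Let $K,N\to\infty$ with $K/2N\to\kappa\in[0,\infty)$, and put $q_K(t)=x_1(K^3t)/K$. We shall prove that $q_K$ converges to the solution of

$$q(t)=q(0)+Z(t)-\int_0^t\mu(t-t')\,U'(q(t'))\,dt'.\tag{4}$$

Here $Z$ is a centred Gaussian process with stationary increments, independent of $q(0)$, with

$$\mathbf E Z(t)^2=\frac2\beta\int_0^t\mu(t')\,dt'.\tag{5}$$

For $\kappa=0$ the kernel is

$$\mu(t)=\mu_0\,t^{-1/3},\qquad \mu_0=\Big(\frac23\Big)^{1/3}\frac{\Gamma(1/3)}{\Gamma(2/3)^2}\approx1.276 .\tag{6}$$

Thus $Z$ is a fractional Brownian motion of index $1/3$, and (4) contains a fractional integral of order $2/3$. For $\kappa>0$ the kernel is given by

$$\int_0^\infty e^{-\lambda t}\mu(t)\,dt=\frac{2\kappa}{\lambda}\,\frac{J_\nu(\nu)}{J'_\nu(\nu)},\qquad \nu=\frac{\lambda}{2\kappa^3},\tag{7}$$

where the prime is the derivative in the argument.

The exponent can be guessed from [1]. A disturbance at the edge spreads over a distance $\tau^{2/3}$, which contains about $\tau^{1/3}$ levels, and the edge has to drag these along. Sections 2 and 3 contain the proof, and Section 4 applies the result to eigenvectors.

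## 2 Linearization.

Until the limit is taken, $\kappa$ stands for $K/2N$, and we assume $\kappa\le\kappa_0$. For a random variable, $O(\varepsilon)$ means that for each $p\ge2$ its $L^p$ norm is at most $C\varepsilon$ once $K\ge K_0(p,\beta)$. Constants may depend on $p$, $\beta$, $\kappa_0$ and the parameters $\lambda$ introduced below. They never depend on $N$, $K$ or $U$.

Put $X_j(t)=x_j(K^3t)/K^2$ and $Y_j=X_j-X_1$, so that $Y_1=0$ and $q_K=KX_1$. With rescaled Brownian motions, (2) reads

$$dX_j=-K^{-1}\partial_j\mathcal W\,dt-\delta_{j1}U'(q_K)\,dt+\sqrt{2/(\beta K)}\,dB_j,\tag{8}$$

$$\mathcal W=-\sum_{j<k}\ln(X_k-X_j)+K\kappa\sum_jX_j-\tfrac12K^2X_1 .$$

Note that $\mathcal W$ depends on $Y$ only. Gradients are taken in $X$, and $e_1$ is the first coordinate vector.

Let $F$ and $v=(v_1,\dots,v_N)$ be smooth functions of $Y$, possibly complex, bounded together with their derivatives. Set $\nabla^*v=v\cdot\nabla\mathcal W-\beta^{-1}\operatorname{div}v$. On functions of $Y$ we have $v\cdot\nabla=\sum_{j\ge2}(v_j-v_1)\partial_{Y_j}$. The density (3) vanishes on the boundary of its domain, so integration by parts gives

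$$\mathbf E[F\,\nabla^*v]=\beta^{-1}\mathbf E[v\cdot\nabla F].\tag{9}$$

By (8), the Stratonovich integral of $v$ along the path is

$$\int_0^tv\circ dX=M^v_t-\int_0^t\big[K^{-1}\nabla^*v+v_1U'(q_K)\big]dt',\qquad M^v_t=\sqrt{\frac2{\beta K}}\int_0^tv\cdot dB.\tag{10}$$

Under time reversal on $[0,t]$ the left side changes sign, while the $dt'$ integral does not. The left side therefore equals $\frac12(M_t^v-\tilde M_t^v)$, where $\tilde M^v_t$ has the same law as $M^v_t$. This is the decomposition of Lyons and Zheng [12]. The Burkholder inequality and stationarity now give

$$\Big\|\int_0^tv\circ dX\Big\|_p\le C\sqrt{t/K}\;\big\|\,|v|\,\big\|_p.\tag{11}$$

We apply these formulas to the fields

$$v^z_j=\frac1{Y_j+z},\qquad z\in S=\{|z|\ge1,\ |\arg z|\le2\pi/3\}.$$

Let $m(z)=\sum_{j=1}^Nv_j^z$. The logarithmic term of $\mathcal W$ contributes $\sum_{j<k}v^z_jv^z_k=\frac12(m^2+m')$ to $v^z\cdot\nabla\mathcal W$, and $\operatorname{div}v^z=m'+z^{-2}$. Therefore

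$$\nabla^*v^z=\frac12m^2+K\kappa m-\frac{K^2}{2z}-\Big(\frac1\beta-\frac12\Big)m'-\frac1{\beta z^2}.\tag{12}$$

We split $m$ into an equilibrium part and a fluctuation,

$$m=K(s-\kappa)+\xi,\qquad s(z)=\sqrt{\kappa^2+1/z},\tag{13}$$

with the principal square root. The function $s-\kappa$ is the Stieltjes transform of the hard edge density $\pi^{-1}(1/y-\kappa^2)_+^{1/2}$. Appendix B shows that, uniformly on $S$,

$$\xi(z)=O(|z|^{-1}),\qquad \xi'(z)=O(|z|^{-2}),\qquad |s(z)|\ge c|z|^{-1/2}.\tag{14}$$

The first three terms of (12) add up to $Ks\xi+\frac12\xi^2$, and $\mathbf E\nabla^*v^z=0$ by (9). Subtracting from (12) its expectation, we obtain the linearized equation

$$K^{-1}\nabla^*v^z=s(z)\,\zeta(z)+O(K^{-1}),\qquad \zeta=m-\mathbf Em,\tag{15}$$

uniformly on $S$.

## 3 Motion of the hard edge.

We first construct modes of (15) and use them to express the Laplace transform of $q_K$ through a linear statistic and a martingale. We then show that these are asymptotically Gaussian and identify the limit. The use of a resolvent equation follows Kipnis and Varadhan [13].

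**The modes.** Let $\mathcal C$ be the boundary of $S$, oriented from $\infty e^{-2\pi i/3}$ to $\infty e^{2\pi i/3}$, and write $\oint$ for $\frac1{2\pi i}\int_{\mathcal C}$. Define

$$T(z)=\int_0^z\frac{dz'}{s(z')}$$

along the straight segment. This is the travel time along the characteristics of the complex Burgers equation, a standard tool for Dyson's model [14].

On the ray $\arg z=2\pi/3$ we have $\arg s\in[-\pi/3,0]$, so $dz/s$ has argument in $[2\pi/3,\pi]$. On this ray, and by symmetry on its conjugate,

$$\operatorname{Re}T(z)\le-\frac12\int_0^{|z|}(\kappa_0^2+1/r)^{-1/2}dr.$$

Thus $|e^{\lambda T(z)}|\le Ce^{-c|z|}$ on $\mathcal C$ for each $\lambda>0$. All contour integrals below converge absolutely, and the deterministic ones are continuous in $\kappa\in[0,\kappa_0]$.

By Appendix A, $A(\lambda)=\oint e^{\lambda T}dz$ is positive. Put $w_\lambda=e^{\lambda T}/A(\lambda)$, so that $\oint w_\lambda\,dz=1$ and $w_\lambda'=\lambda w_\lambda/s$. Define the real quantities

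$$\phi_\lambda(y)=\oint\frac{w_\lambda(z)}{s(z)}\,\frac{dz}{y+z},\qquad \Phi_\lambda=\big(\phi_\lambda(Y_j)\big)_{j=1}^N,\qquad G_\lambda=-\frac1\lambda\oint w_\lambda\zeta\,dz .\tag{16}$$

The displacement fields $\phi_\lambda$ take the place of the Airy modes of [1]. They do not vanish at the edge. Their value there, $h(\lambda)=\phi_\lambda(0)$, is computed in Appendix A:

$$h(\lambda)=\mu_0\Gamma(2/3)\,\lambda^{1/3}\quad(\kappa=0),\qquad h(\lambda)=2\kappa\,\frac{J_\nu(\nu)}{J_\nu'(\nu)}\quad(\kappa>0).\tag{17}$$

By (14), $G_\lambda=O(1)$. We need three further properties.

First, $\oint w_\lambda s^{-1}dz=\lambda^{-1}\oint w_\lambda'\,dz=0$. So (13) and (14) give $\sum_j\phi_\lambda(Y_j)=K+\eta_\lambda$ with $\eta_\lambda=O(1)$. Integration by parts in $z$ shows that $\partial_jG_\lambda=\phi_\lambda(Y_j)$ for $j\ge2$. As $G_\lambda$ is translation invariant,

$$\nabla G_\lambda=\Phi_\lambda-(K+\eta_\lambda)e_1.\tag{18}$$

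Second, integrating (15) against $w_\lambda/s$ gives

$$K^{-1}\nabla^*\Phi_\lambda=-\lambda G_\lambda+O(K^{-1}).\tag{19}$$

Third, $v^z\cdot v^{z'}=(m(z)-m(z'))/(z'-z)$. Two points of $\mathcal C$ are joined within $S$ by a path of length at most $C|z-z'|$, so $\xi(z)-\xi(z')=O(|z-z'|)$. Hence

$$K^{-1}\Phi_\lambda\cdot\Phi_{\lambda'}=I(\lambda,\lambda')+O(K^{-1}),\tag{20}$$

where

$$I(\lambda,\lambda')=\oint\!\!\oint\frac{w_\lambda(z)w_{\lambda'}(z')}{s(z)s(z')}\,\frac{s(z)-s(z')}{z'-z}\,dz\,dz'$$

is deterministic and symmetric.

**Tightness.** The chain rule and (18) give the exact identity

$$q_K(t)-q_K(0)=G_\lambda(0)-G_\lambda(t)+\int_0^t\Phi_\lambda\circ dX-\int_0^t\eta_\lambda\circ dX_1 .\tag{21}$$

Take $\lambda=t=1$. By (11) and (20), $q_K(1)-q_K(0)=O(1)$.

The constant in this bound does not depend on $U$, and $U(x_1/K)$ is also an admissible potential at any other scale $K'$. For $t\le1$ we may therefore use the bound at the scale $K'=Kt^{1/3}$, provided $K'\ge K_0$. This gives $\|x_1(K^3t)-x_1(0)\|_p\le CK'$. If $K'<K_0$, the same inequality follows from (11) with $v=e_1$, which gives the bound $CK'^{3/2}$. Since increments are stationary, for all $t,t'\ge0$,

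$$\|q_K(t)-q_K(t')\|_p\le C\big(|t-t'|^{1/3}+|t-t'|\big).\tag{22}$$

The law of $q_K(0)$ is fixed. By Kolmogorov's criterion, $q_K$ is tight in $C[0,\infty)$.

**The equation of motion.** Write $M^\lambda=M^{\Phi_\lambda}$. Insert (10) and (19) into (21), and bound the last integral by (11):

$$q_K(t)-q_K(0)+h(\lambda)\int_0^tU'(q_K)\,dt'=G_\lambda(0)-G_\lambda(t)+\lambda\int_0^tG_\lambda\,dt'+M_t^\lambda+O\Big(\sqrt{\frac tK}+\frac tK\Big).$$

Multiply by $\lambda e^{-\lambda t}$ and integrate over $t>0$. The second and third terms on the right cancel, leaving

$$\int_0^\infty e^{-\lambda t}\Big[\lambda\big(q_K(t)-q_K(0)\big)+h(\lambda)U'(q_K(t))\Big]dt=G_\lambda(0)+\int_0^\infty e^{-\lambda t}dM^\lambda_t+O(K^{-1/2}).\tag{23}$$

**The noise.** We now pass to the limit, and $h$ and $I$ refer to the limiting value of $\kappa$. By (18) and (20),

$$-\frac{\Phi_\lambda\cdot\nabla G_{\lambda'}}{\beta\lambda K}\longrightarrow\Sigma(\lambda,\lambda'):=\frac{h(\lambda)-I(\lambda,\lambda')}{\beta\lambda}\qquad\text{in }L^2.$$

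Then (19) and (9) give $\mathbf E[G_\lambda G_{\lambda'}]\to\Sigma(\lambda,\lambda')$. In particular $\Sigma$ is symmetric.

For a finite real combination $F=\sum a_kG_{\lambda_k}$, let $\chi(\theta)=\mathbf Ee^{i\theta F}$. The same two equations give

$$\chi'(\theta)=-\theta\sum_{k,l}a_ka_l\,\Sigma(\lambda_k,\lambda_l)\,\chi(\theta)+o(1),$$

locally uniformly in $\theta$. So the $G_\lambda(0)$ are asymptotically jointly Gaussian with covariance $\Sigma$. This is the usual loop equation argument [15, 16]. The $G_\lambda(0)$ are independent of $q_K(0)$.

Next let $L_t=\sum a_k\int_0^te^{-\lambda_kt'}dM^{\lambda_k}_{t'}$. By (20), its total quadratic variation converges in probability to

$$\sigma^2=\sum_{k,l}a_ka_l\,\frac{2I(\lambda_k,\lambda_l)}{\beta(\lambda_k+\lambda_l)}.$$

Stop $L$ when its quadratic variation reaches $\sigma^2+1$, an event whose probability tends to zero. Then $\exp(iL+\frac12\langle L\rangle)$ is a bounded martingale. It follows that $\mathbf E[e^{iL_\infty}\mid X(0)]\to e^{-\sigma^2/2}$ in $L^1$.

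The right sides of (23) therefore converge jointly to centred Gaussian variables independent of $q(0)$. Adding the relations $\beta\lambda\Sigma=h(\lambda)-I$ and $\beta\lambda'\Sigma=h(\lambda')-I$, we find their covariance:

$$\Sigma(\lambda,\lambda')+\frac{2I(\lambda,\lambda')}{\beta(\lambda+\lambda')}=\frac{h(\lambda)+h(\lambda')}{\beta(\lambda+\lambda')}.\tag{24}$$

**The free edge.** A hat denotes the Laplace transform. Let $Z$ be a subsequential limit of $q_K$ for $U=0$. It has stationary increments. The bound (22) allows us to pass to the limit in (23), so the variables $\lambda\hat Z(\lambda)$ are centred Gaussian with covariance (24).

If $f$ is continuous with compact support, then $e^tf(t)$ is a uniform limit of polynomials in $e^{-t}$. Hence $\int fZ\,dt$ is an almost sure limit of linear combinations of $\hat Z(1),\hat Z(2),\dots$. It follows that $Z$ is centred Gaussian, and that its law does not depend on the subsequence.

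Put $V(t)=\mathbf EZ(t)^2$. Stationarity of increments gives $\operatorname{Var}(\lambda\hat Z(\lambda))=\frac12\lambda\hat V(\lambda)$. By (24),

$$\lambda^2\hat V(\lambda)=\frac2\beta h(\lambda).$$

By (22), $V$ is the pointwise limit of $V_K(t)=\mathbf Eq_K(t)^2$.

Let $P_t$ be the self-adjoint Markov semigroup of $Y$, and let $g(Y)=\mathbf E[q_K(\varepsilon)\mid Y(0)=Y]$. By the Markov property and time reversal,

$$\mathbf E\Big[\big(q_K(\varepsilon)-q_K(0)\big)\big(q_K(t+2\varepsilon)-q_K(t+\varepsilon)\big)\Big]=-\langle g,P_tg\rangle .$$

The left side equals $\frac12\Delta_\varepsilon^2V_K(t)$, where $\Delta_\varepsilon$ is the forward difference. Since $0\le P_t\le1$ as operators,

$$(-1)^n\Delta_\varepsilon^nV_K(t)=-2\big\langle g,P_t(1-P_\varepsilon)^{n-2}g\big\rangle\le0,\qquad n\ge2.\tag{25}$$

Thus $V_K$ is concave and, being nonnegative, nondecreasing. These inequalities pass to the continuous function $V$. By Bernstein's theorem on functions with alternating differences [17, Ch. IV], $\mu=\frac\beta2V'$ exists and is completely monotone on $(0,\infty)$. Its transform is $\hat\mu=h/\lambda$. With (17), this proves (5)–(7).

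**The confined edge.** Let $q$ be a subsequential limit of $q_K$, and define a continuous process $Z$ by (4). Since $U'$ is Lipschitz, (22) again allows us to pass to the limit in (23). Because $h=\lambda\hat\mu$, the left side becomes $\lambda\hat Z(\lambda)$. By (24) and the polynomial approximation above, $Z$ has the law found for the free edge and is independent of $q(0)$.

Finally, choose $\lambda$ with $\hat\mu(\lambda)\operatorname{Lip}(U')<1$. On every bounded time interval, the right side of (4) is a contraction in the norm $\sup_te^{-\lambda t}|q(t)|$. So (4) determines $q$ from $q(0)$ and $Z$, and all subsequential limits have the same law. We have arrived at the main result.

**Theorem 1.** *Let $\beta>0$, and let the edge be free or confined, with the equilibrium initial data of Section 1. Let $K,N\to\infty$ with $K/2N\to\kappa\in[0,\infty)$. Then $x_1(K^3t)/K$ converges in law in $C[0,\infty)$ to the unique continuous solution of (4), and all moments of its increments converge. The kernel $\mu$ is completely monotone and is given by (6) or (7). The noise $Z$ is independent of $q(0)$ and is centred Gaussian, with stationary increments and variance (5).*

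## 4 Variance of $x_1$ and overlap of the lowest eigenvector.

For the free edge, take $K=\tau^{1/3}$. Whenever $\tau\to\infty$ and $\tau/N^3\to0$, Theorem 1 gives

$$\mathbf E\,x_1(\tau)^2\sim\frac{3\mu_0}{\beta}\,\tau^{2/3}\approx\frac{3.829}{\beta}\,\tau^{2/3}.\tag{26}$$

For the confined edge, the limit is stationary and reversible, with marginal density proportional to $e^{-\beta U}$. In general it is not Gaussian.

For a spring, $U(q)=kq^2/2$, and $\kappa=0$, multiply (4) by $q(0)$, average, and take the Laplace transform. The result is a Mittag-Leffler function:

$$\mathbf E[q(0)q(t)]=\frac1{\beta k}E_{2/3}\big(-k\mu_0\Gamma(2/3)\,t^{2/3}\big)\sim\frac{t^{-2/3}}{\beta k^2\mu_0\Gamma(1/3)\Gamma(2/3)},\qquad t\to\infty.\tag{27}$$

This permits a formal check against [1]. At pressure $P$ the density is $\sqrt{2P}/(\pi\sqrt y)$, so the hydrodynamic value of the conductance $\sum_j(1+y_j)^{-1}$ is $\sqrt{2P}$. The spring changes $P=1/2$ by $-kq/K$, and to first order the conductance changes by the same amount. With $\beta=2$ and the time variable $\tau/\pi$ of [1], the tail in (27) gives the coefficient

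$$\Big(\frac3{2\pi^2}\Big)^{1/3}\frac{\Gamma(2/3)}{2\Gamma(1/3)^2}\approx0.050346,$$

which is exactly their $C_{2/3}$. This is only a consistency check, as Theorem 1 does not cover a fixed wall.

The kernel $\mu$ itself has a meaning for eigenvectors. Let $\beta=1$ or $2$, and let $\mathcal B$ be a real symmetric or complex Hermitian Brownian motion, respectively. Its diagonal entries have variance $2\tau/\beta$, and $\mathbf E|\mathcal B_{jk}|^2=\tau$ for $j\ne k$. Consider

$$dH=\Big(\frac12\psi_1\psi_1^*-\frac1{2N}\mathbb 1\Big)d\tau+d\mathcal B,\tag{28}$$

where $\psi_j$ are the unit eigenvectors of $H$, in increasing order of the eigenvalues. Let $H(0)$ be independent of $\mathcal B$, with the spectrum prescribed for the free edge. We wish to find

$$\mathcal O_N(\tau)=\mathbf E\,|\langle\psi_1(0),\psi_1(\tau)\rangle|^2 .$$

The drift in (28) is bounded and diagonal in the eigenbasis. The eigenvalues therefore solve (2) with $U=0$ and never collide, and the eigenvectors obey the same equations as without the drift. In particular [18, 19], the conditional expectations $f_j$ of $|\langle\psi_1(0),\psi_j(\tau)\rangle|^2$, given the path of the eigenvalues, satisfy

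$$\frac{df_j}{d\tau}=\sum_{k\ne j}\frac{f_k-f_j}{(x_j-x_k)^2}.\tag{29}$$

Let $p_{\tau',\tau}$ be the propagator of (29). By stationarity, $\mathbf E\,p_{\tau',\tau}(1,1)=\mathcal O_N(\tau-\tau')$, a continuous function.

We compute the response to a small force in two ways. Let $x^\varepsilon$ solve (2) with the same noise and initial data, and an extra force $\varepsilon$ on the lowest level. Then $d=(x^\varepsilon-x)/\varepsilon$ satisfies

$$\dot d_j=\sum_{k\ne j}\frac{d_k-d_j}{(x_j-x_k)(x^\varepsilon_j-x^\varepsilon_k)}+\delta_{j1},\qquad d(0)=0 .$$

The denominators are positive, so the maximum principle gives $0\le d_j\le\tau$. Hence $x^\varepsilon\to x$ locally uniformly as $\varepsilon\to0$, and by bounded convergence

$$\mathbf E\,d_1(\tau)\to\int_0^\tau\mathcal O_N(\tau')\,d\tau'.$$

By Girsanov's formula the same limit equals $\sqrt{\beta/2}\;\mathbf E[x_1(\tau)B_1(\tau)]$. Now

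$$\sqrt{2/\beta}\,B_1(\tau)=\big[x_1(\tau)-x_1(0)\big]+\int_0^\tau\partial_1W\,d\tau' .$$

The first term on the right is square integrable by (11), and so the second is too. Under time reversal the first is odd and the second is even, so they are orthogonal. Recalling that $x_1(0)=0$, we obtain the exact Einstein relation

$$\mathbf E\,x_1(\tau)^2=\frac2\beta\int_0^\tau\mathcal O_N(\tau')\,d\tau'.\tag{30}$$

In rescaled form, $V_K'(t)=\frac2\beta K\,\mathcal O_N(K^3t)$. The functions $V_K$ are concave by (25), and they converge to the differentiable function $V$. Their derivatives therefore converge as well, which proves the following.

**Theorem 2.** *Let $\beta\in\{1,2\}$, and let $H$ solve (28) with the equilibrium initial spectrum. If $K,N\to\infty$ with $K/2N\to\kappa\in[0,\infty)$, then $K\,\mathcal O_N(K^3t)\to\mu(t)$ for every $t>0$. In particular,*

$$\mathbf E\,|\langle\psi_1(0),\psi_1(\tau)\rangle|^2\sim\mu_0\,\tau^{-1/3}\qquad\text{as }\tau\to\infty,\quad\tau/N^3\to0.\tag{31}$$

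For $\kappa>0$, the power series of $J_\nu$ gives $h(0+)=2\kappa$, so $\mu(t)$ decreases to $2\kappa$. Equation (7) thus describes the crossover from (31) to the overlap $1/N$ of two independent random directions.

## A Evaluation of the contour integrals

We compute $A(\lambda)=\oint e^{\lambda T}dz$ and $B(\lambda)=\oint e^{\lambda T}(zs)^{-1}dz$. By (16), $h=B/A$.

For $\kappa=0$ we have $T=\frac23z^{3/2}$, which maps $\mathcal C$ onto a Hankel contour. Moreover $dz=(3T/2)^{-1/3}dT$ and $dz/(zs)=(3T/2)^{-2/3}dT$. Hankel's formula $\frac1{2\pi i}\int e^{\lambda T}T^{-a}dT=\lambda^{a-1}/\Gamma(a)$ gives

$$A=\frac{(2/3)^{1/3}}{\Gamma(1/3)}\,\lambda^{-2/3},\qquad B=\frac{(2/3)^{2/3}}{\Gamma(2/3)}\,\lambda^{-1/3}.$$

For $\kappa>0$ substitute $z=\kappa^{-2}\sinh^2(\omega/2)$, with $\omega=2\operatorname{arsinh}(\kappa\sqrt z)$. Then

$$s=\kappa\coth\frac\omega2,\qquad T=\frac{\sinh\omega-\omega}{2\kappa^3},\qquad dz=\frac{\sinh\omega}{2\kappa^2}\,d\omega,\qquad\frac{dz}{zs}=\frac{d\omega}\kappa .$$

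The contour runs from $\infty-2\pi i/3$ to $\infty+2\pi i/3$. Its ends can be moved to $\infty\mp\pi i$, because $\operatorname{Re}\sinh\omega\to-\infty$ exponentially in the strips between. Schläfli's integral [20, §6.2] states that, for $x>0$,

$$J_\nu(x)=\frac1{2\pi i}\int_{\infty-\pi i}^{\infty+\pi i}e^{x\sinh\omega-\nu\omega}\,d\omega .$$

Taking this formula and its $x$-derivative at $x=\nu=\lambda/(2\kappa^3)$, we find

$$A=\frac{J'_\nu(\nu)}{2\kappa^2},\qquad B=\frac{J_\nu(\nu)}{\kappa}.$$

For $\nu>0$ the first positive zeros of $J_\nu$ and $J_\nu'$ exceed $\nu$ [20, §15.3]. Hence $A>0$, and (17) follows.

## B The equal time fluctuations of the resolvent

We prove (14) by adapting the moment method of Bourgade, Mody and Pain [21]. Let $|z|\ge1/2$ and $|\arg z|\le3\pi/4$. Write $v=v^z$, and note that $|v_j|\le\sqrt2/|z|$.

The numbers $v_j$, $1/z$, $s$ and all positive reals lie in the sector between the arguments $0$ and $-\arg z$. For numbers $a_i$ in this sector, $|\sum a_i|\ge\gamma\sum|a_i|$, with $\gamma=\cos(3\pi/8)$. In particular $|s|^2\ge\gamma/|z|$, which is the last claim of (14). Put

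$$Q=\tfrac12\big[(m+K\kappa)^2-K^2s^2\big]=\tfrac12\,\xi\,(m+K\kappa+Ks),\qquad R=\sum_j|v_j|+K\kappa+K|s| .$$

The same inequality gives

$$|Q|\ge\tfrac\gamma2K|s|\,|\xi|,\qquad R\le\gamma^{-1}\big(|\xi|+2K|s|\big).\tag{32}$$

By (12), $|\nabla^*v-Q|\le C\sum_j|v_j|^2\le CR/|z|$. Also

$$v\cdot\nabla Q=-(m+K\kappa)\sum_jv_j^2\,(v_j-v_1),$$

so $|v\cdot\nabla Q|\le CR^2/|z|^2$. The same bound holds for $v\cdot\nabla\bar Q$.

Let $p=2n$ be an even integer, and apply (9) with $F=Q^{n-1}\bar Q^{n}$. We obtain

$$\mathbf E|Q|^p\le\frac C{|z|}\,\mathbf E\big[R\,|Q|^{p-1}\big]+\frac C{|z|^2}\,\mathbf E\big[R^2|Q|^{p-2}\big].$$

All these variables are bounded for fixed $N$ and $K$, so Hölder's inequality yields $\|Q\|_p\le C\|R\|_p/|z|$. Together with (32), this gives

$$\|\xi\|_p\le\frac{C\,\|\xi\|_p}{K|s||z|}+\frac C{|z|}.$$

Since $|s||z|\ge\sqrt{\gamma/2}$, the first term on the right can be absorbed once $K\ge K_0(p,\beta)$. Thus $\|\xi(z)\|_p\le C/|z|$.

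For $z\in S$, the disc of radius $|z|/5$ about $z$ lies in the region just treated. Cauchy's formula then gives $\|\xi'(z)\|_p\le C/|z|^2$, which completes the proof of (14).
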